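# Monopoly Market with Local Externality: Periodic Sales and the Growth of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a monopolist should keep his price constant when myopic customers, influenced by their neighbours, decide simultaneously in every period whether to buy. Tastes are logistic, and are either redrawn in each period (Thurstone) or fixed (McFadden). The seller maximises his long-run average profit and may price below cost.

In the mean field limit, a constant price is optimal. On every infinite connected vertex-transitive network of finite degree, it is not optimal once the social influence $J$ is large enough. For fixed mean willingness to pay and $J\to\infty$, we determine the optimal profit over all price schedules up to a bounded error, which vanishes if the network grows subexponentially. It is achieved, to that accuracy, by rising prices interrupted by periodic clearance sales.

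The seller's loss, relative to charging everybody the mean valuation under full adoption, depends on the growth of the network. On $\mathbb Z^d$ it is $(d+1)\log J+O(1)$ for fixed tastes and $(d+2)\log J+O(1)$ for redrawn tastes. On networks of exponential growth rate $\gamma>0$ it is asymptotic to $\sqrt{2\gamma J}$ in both cases. In these two geometries we also find how often a nearly optimal seller must hold a clearance sale.

## 1. Introduction

Nadal, Phan, Gordon and Vannimenus [1] study a single seller facing customers who make binary choices under social influence. They distinguish the Thurstone (TP) model, with annealed tastes, from the McFadden (McF) model, with quenched tastes. Their analysis has two parts: the seller optimises one price, and the customers follow a myopic dynamics in which each reacts to the choices of the previous period. We put the two parts together. *If customers follow this dynamics, does the seller gain by varying his price indefinitely, and how much?*

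With full connectivity he gains nothing, and the two models agree. With strong influence on a sparse homogeneous network, both conclusions can fail. At a high price, a refusal to buy spreads from neighbour to neighbour. Preventing this with a constant price costs a fixed fraction of $J$. It is much cheaper to let refusals spread for a while, and then erase them all with one very low price.

Our main result, Theorem 1, gives the value of this trade-off on every infinite connected vertex-transitive network of finite degree. It is asymptotic in $J$, with the degree and the mean willingness to pay fixed. The table shows some cases. The loss is the mean valuation under full adoption, net of cost, minus the optimal profit per customer and period.

| Network | Loss, McF | Loss, TP | Asymptotic time between clearances |
|---|---|---|---|
| Mean field | $\log J+O(1)$ | same | none needed |
| $\mathbb Z^d$ | $(d+1)\log J+O(1)$ | $(d+2)\log J+O(1)$ | $J/d$ (McF), $J/(d+1)$ (TP) |
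| Tree of degree $n\ge3$ | $\sqrt{2J\log(n-1)}+\log J+O(1)$ | same | $\sqrt{2J/\log(n-1)}$ |

The mean field theory was extended by Gordon et al. [2], and optimal constant prices on rings and small worlds were simulated by Phan et al. [3]. The lattice McF model under a slowly varying field is studied in [4, 5], without a seller.

Price cycles have other known causes. For Conlisk, Gerstner and Sobel [6], they come from an accumulation of customers with low valuations. The closest result we know is due to Ajorlou, Jadbabaie and Kakhbod [7]. When information about a durable good spreads by word of mouth, their optimal price drops to zero infinitely often. For a nondurable good, their fluctuations stop after a finite time. Here the good is nondurable, everybody knows the price, and the sales never stop. Other work on dynamic pricing with network effects treats introductory free offers [8], boundedly rational customers responding to aggregate demand [9], and strategic timing of a single purchase [10]. To our knowledge, no earlier work relates the optimal schedule to the growth of the network, or to the distinction between annealed and quenched tastes.

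We first describe the models, then examine constant prices, and then the optimal schedule. The proof that no schedule does appreciably better is in the Appendix.

## 2. Models of repeated choice with social influence

### 2.1 Annealed *versus* quenched tastes

The agents are the vertices of an infinite connected vertex-transitive graph of degree $n$, with $2\le n<\infty$. We fix one agent $o$. Each neighbour exerts an influence $K=J/n$. As in [1], the price $p_t$ and the mean willingness to pay $h$ are measured net of the unit cost.

Agent $i$ buys in period $t\ge1$, written $\omega_i(t)=1$, if and only if
$$
h+\theta_i(t)+K\sum_{k\sim i}\omega_k(t-1)>p_t .
$$
In period $0$, either everybody buys or nobody does. The tastes are logistic, and we choose the monetary unit so that $\Pr(\theta\ge s)=1/(1+e^s)$.

- In the **TP model**, all the $\theta_i(t)$ are independent.
- In the **McF model**, $\theta_i(t)=\theta_i$, independently for different agents.

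By transitivity, the probability $\eta_t$ of buying is the same for all agents. A choice in period $t$ depends only on tastes within distance $t$, so $\eta_t$ is also the limiting fraction of buyers in large sets of agents. Observing aggregate sales thus teaches the seller nothing new. His strategy is a *schedule*, that is, an arbitrary real sequence $(p_t)$.

### 2.2 Profit and loss

Put $m=h+J$. Define the *discount* $s_t=m-p_t$, the *refusal rate* $\varepsilon_t=1-\eta_t$, and $\xi=-\theta$, which is again logistic. If $\nu_i(t)$ is the number of neighbours of $i$ who refuse in period $t$, then
$$
i\text{ refuses in period }t\iff \xi_i(t)+K\nu_i(t-1)\ge s_t. \tag{1}
$$
The *loss* in period $t$ is
$$
\ell_t=m-p_t\eta_t=m\varepsilon_t+s_t(1-\varepsilon_t). \tag{2}
$$
If $s_t<0$, then (1) gives $1-\varepsilon_t\le\min(1/2,e^{s_t})$. Hence, for $m\ge2$,
$$
\ell_t\ge\min(m,s_t),\qquad \ell_t\ge m/2-1\ \text{ if }s_t<0,\qquad \ell_t\ge0. \tag{3}
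$$
The optimal long-run profit is $m-\Delta$, where
$$
\Delta=\inf_{(p_t)}\ \limsup_{M\to\infty}\frac1M\sum_{t=1}^M\ell_t .
$$

### 2.3 Growth of the network

Let $V(r)$ be the number of agents within distance $r$ of $o$. Let $W_y(r)$ be the set of endpoints of walks of exactly $r$ steps from $y$, backtracking allowed. Define
$$
w(r)=\begin{cases}\#\{y:\operatorname{dist}(o,y)=r\}&\text{(McF)},\\ |W_o(r)|&\text{(TP)},\end{cases}
\qquad U(r)=\sum_{j=0}^r w(j).
$$
Thus $U(r)$ counts the independent taste variables that can affect a choice through at most $r$ steps of influence. They fill a ball in space for McF, and a cone in space-time for TP. In both cases $V(r)\le U(r)\le(r+1)V(r)$.

Finally, for $J\ge1$ put
$$
\psi(r)=1+\log\big(JU(r)\big),\qquad \Psi(T)=\sum_{r=0}^{T-1}\psi(r),\qquad
\Phi=\min_{T\ge1}\frac{J+\Psi(T)}{T}. \tag{4}
$$
The function $\psi$ increases to infinity, so the minimum is attained. Taking $T=\lceil\sqrt J\rceil$ and using $V(r)\le(n+1)^r$, we get
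$$
1+\log J<\Phi\le C\sqrt J. \tag{5}
$$
Throughout, $C$, $J_0$ and the meaning of "$J$ large" depend only on $n$ and $h$. The value of $C$ may change from line to line.

## 3. Constant prices

### 3.1 Global externality

In the mean field limit, both models obey $\eta_t=1/(1+e^{p_t-h-J\eta_{t-1}})$. The static problem of [1] is to maximise
$$
R(\eta)=\eta\Big(h+J\eta+\log\frac{1-\eta}{\eta}\Big).
$$
The following elementary argument, of a standard turnpike type, shows that this also solves the dynamic problem.

**Proposition 1.** *In mean field, for every $h$ and $J\ge0$, the optimal long-run profit is $\max R$. It is attained by a price that is constant from the second period on.*

*Proof.* Solving the dynamics for $p_t$ gives $p_t\eta_t=R(\eta_t)+J\eta_t(\eta_{t-1}-\eta_t)$. Therefore
$$
\sum_{t=1}^Mp_t\eta_t=\sum_{t=1}^MR(\eta_t)-\frac J2\sum_{t=1}^M(\eta_t-\eta_{t-1})^2+\frac J2(\eta_0^2-\eta_M^2)\le M\max R+\frac J2 .
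$$
The first price can be chosen to make $\eta_1$ a maximiser of $R$, and a constant price then keeps it there. ∎

For fixed $h$, we have $m-R(1-\varepsilon)=J\varepsilon(2-\varepsilon)+\log(1/\varepsilon)+O(1)$ uniformly in $\varepsilon$. The mean field loss is therefore $\log J+O(1)$.

### 3.2 Local externality

**Proposition 2.** *On any network of Section 2.1, in either model, and for $J$ large, every constant price has a long-run average loss of at least $J/(2n)-2\log J$.*

*Proof.* Put $\sigma=K/2-2\log K$. If the discount is at least $\sigma$, the claim follows from (3).

Otherwise take a path of distinct agents $o=y_0,\dots,y_{L-1}$, with $L=\lceil e^{K/2}\rceil$, and let $t\ge L$. The variables $\xi_{y_j}(t-j)$ are independent in both models. Suppose that all of them exceed $\sigma-K$ and that one of them is at least $\sigma$. By (1), a refusal then travels along the path and reaches $o$ in period $t$. Hence
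$$
\eta_t\le Le^{\sigma-K}+(1-e^{-\sigma}/2)^L\le3K^{-2}.
$$
If $p\le2m$, the profit is at most $6m/K^2\le1$. If $p>2m$, it is at most $pe^{m-p}\le pe^{-p/2}\le1$. In both cases the loss is at least $m-1\ge\sigma$. ∎

## 4. Supply side: the optimal schedule

### 4.1 Periodic clearance sales

Let $T$ attain the minimum in (4), and put $b_u=\log(JU(T-1-u))$ for $0\le u<T$. Consider the schedule that repeats the cycle
$$
h-b_0,\quad h+J-b_1,\quad h+J-b_2,\quad\dots,\quad h+J-b_{T-1}. \tag{6}
$$
The first price is low enough to win back agents with no buying neighbour. The later prices rise, because a refusal does less harm the closer it comes to the next sale.

**Theorem 1.** *Fix $n$ and $h$. There are $C$ and $J_0$ such that, for $J\ge J_0$, on every infinite connected vertex-transitive network of degree $n$, and in both models,*
$$
\Phi-C\,\frac{\Phi^2}{J}\ \le\ \Delta\ \le\ \Phi+\frac hJ .
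$$
*Schedule (6) satisfies the upper bound. In particular $\Delta=\Phi+O(1)$, and $\Delta=\Phi+o(1)$ as $J\to\infty$ on any network with $\log V(r)=o(r)$.*

By (5) and Proposition 2, schedule (6) beats every constant price when $J$ is large.

*Proof of the upper bound.* Number the periods of a cycle $0,\dots,T-1$. The discounts are $s_0=J+b_0$ and $s_u=b_u$ for $u\ge1$.

In period $0$, an agent can refuse only if $\xi\ge b_0$, whatever happened before. In a later period $t$, he can refuse only if $\xi\ge b_t$ or a neighbour refused in period $t-1$. Tracing backwards, a refusal by $o$ in period $t$ requires $\xi_y(u)\ge b_u$ for some $u\le t$ and $y\in W_o(t-u)$. It follows that
$$
\varepsilon_t\le\sum_{j=0}^tw(j)\,e^{-b_{t-j}}. \tag{7}
$$
For TP this is the union bound. For McF, an agent $y$ as above is at some distance $j\le t-u$ from $o$. Since $b$ is decreasing, $\xi_y\ge b_{t-j}$, and we apply the union bound to these events.

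Summing (7) gives
$$
\sum_{t<T}\varepsilon_t\le\sum_{u<T}U(T-1-u)e^{-b_u}=T/J.
$$
By (2), the loss over a cycle is at most
$$
J+\sum_{u<T}b_u+\frac{mT}{J}=J+\Psi(T)+\frac{hT}{J}=T\Big(\Phi+\frac hJ\Big).\qquad∎
$$

The lower bound must exclude every other schedule, including those with frequent shallow sales. We prove a slightly stronger statement, which will also locate the deep sales. Call period $t$ a *clearance* if $p_t<h+36\Phi$, so that the seller forgoes almost all of $J$. Let $c(M)$ be the number of clearances up to time $M$, and put
$$
\Phi_\kappa=\min_{T\ge1}\frac{(1+\kappa)J+\Psi(T)}{T}.
$$

**Proposition 3.** *For $J\ge J_0$ there is a finite $T_*$ such that every schedule satisfies, for all $M$ and all $\kappa\in[-\frac12,\frac12]$,*
$$
\sum_{t=1}^M\ell_t+\kappa J\,c(M)\ \ge\ (M-T_*)\Big(\Phi_\kappa-C\frac{\Phi^2}{J}\Big).
$$

The proof is in the Appendix. The case $\kappa=0$ gives the lower bound of Theorem 1. The last assertions of the theorem follow from (5), and from the fact that $\log V(r)=o(r)$ implies $\Phi=o(\sqrt J)$.

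### 4.2 Lattices *versus* trees

Suppose that $U(r)\sim ar^D$. Then, as $T\to\infty$,
$$
\Psi(T)/T=1+\log(aJ)+D\log T-D+o(1).
$$
The minimising $T$ tends to infinity with $J$, and we obtain
$$
\Phi_\kappa=1+\log(aJ)+D\log\frac{(1+\kappa)J}{D}+o(1). \tag{8}
$$
On $\mathbb Z^d$ we have $V(r)\sim2^dr^d/d!$, and $W_o(r)$ is the part of the ball with the parity of $r$. Thus $D=d$ and $a=2^d/d!$ for McF, while $D=d+1$ and $a=2^{d-1}/(d+1)!$ for TP.

Suppose instead that $\gamma=\lim r^{-1}\log V(r)$ is positive. Then $\Psi(T)/T=1+\log J+(1+o(1))\gamma T/2$ in both models, so
$$
\Phi_\kappa\sim\sqrt{2\gamma(1+\kappa)J}. \tag{9}
$$
This square-root law has the same form as Young's rule for spacing checkpoints [11]. On the regular tree, $U(r)/(n-1)^r$ stays between two positive constants, and the error in $\Psi(T)/T$ is only $O(1)$. Theorem 1 now gives the following.

**Corollary.** *Fix $h$ and let $J\to\infty$. On $\mathbb Z^d$, $d\ge1$,*
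$$
\Delta_{\rm McF}=(d+1)\log J+1+\log\frac{2^d}{d!\,d^d}+o(1),
$$
$$
\Delta_{\rm TP}=(d+2)\log J+1+\log\frac{2^{d-1}}{(d+1)!\,(d+1)^{d+1}}+o(1).
$$
*On a network of Section 2.1 with growth rate $\gamma>0$, $\Delta\sim\sqrt{2\gamma J}$ in both models. On the tree of degree $n\ge3$, $\Delta=\sqrt{2J\log(n-1)}+\log J+O(1)$ in both models.*

On a lattice, annealing the tastes therefore costs the seller one extra dimension. With fixed tastes, the same few agents start the refusals in every cycle. With redrawn tastes, new ones appear in every period. On a tree the oldest refusals dominate, and the difference between the models stays bounded.

### 4.3 Frequency of the sales

Clearances are a necessary feature of good schedules, and their frequency is determined.

**Theorem 2.** *Fix $h$ and one of the two models. For each $J$, choose a schedule whose long-run average loss is at most $\Delta+\zeta(J)$. Let $f$ denote either $\liminf_M c(M)/M$ or $\limsup_M c(M)/M$. As $J\to\infty$:*

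1. *On $\mathbb Z^d$, if $\zeta=o(1)$, then $f\sim d/J$ for McF and $f\sim(d+1)/J$ for TP.*
2. *On a network of Section 2.1 with growth rate $\gamma>0$, if $\zeta=o(\sqrt J)$, then $f\sim\sqrt{\gamma/(2J)}$.*

*Proof.* Proposition 3 and the upper bound in Theorem 1 give, for either choice of $f$,
$$
\kappa Jf\ge\Phi_\kappa-\Phi-\zeta-C\Phi^2/J .
$$
In the first case the right side is $D\log(1+\kappa)-o(1)$, by (8). In the second it is $(\sqrt{1+\kappa}-1)\sqrt{2\gamma J}-o(\sqrt J)$, by (9). Divide by $\kappa$, let $J\to\infty$, and then let $\kappa\to0$ from each side. ∎

## 5. Conclusion

The restriction to a constant price in [1] costs nothing in mean field. On a sparse homogeneous network with strong influence, it costs a fixed fraction of the social value $J$. Periodic clearances recover all but $O(\sqrt J)$ of that value, and all but $O(\log J)$ on a lattice. What remains is set by the growth of the network. The Thurstone and McFadden markets, which coincide in mean field, have different leading losses on every lattice $\mathbb Z^d$.

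These conclusions concern large $J$ at fixed degree, with synchronous and myopic choices. We have not determined the smallest $J$ at which sales become profitable. Nor have we treated asynchronous updating, or customers who anticipate their neighbours' response to a sale.

## Appendix: The lower bound

We prove Proposition 3. The main idea is that a shallow sale is expensive, yet delays the spread of refusals by only two periods. Throughout, $J$ is large.

### A.1 Scales

Let $T_*$ be the smallest $T\ge1$ with $\Psi(T)\ge2\Phi T$. It exists because $\psi\to\infty$, and $T_*\ge2$ by (5).

Put $r_*=\lfloor(T_*-1)/2\rfloor$. At least half of the terms in $\Psi(T_*-1)$ are at least $\psi(r_*)$. Minimality of $T_*$ therefore gives $\psi(r_*)\le4\Phi$, and so $V(r_*)\le e^{4\Phi}$.

Transitivity implies $V(r+r')\le V(r)V(r')$. Since $2T_*\le4r_*+4$,
$$
V(2T_*)\le V(r_*)^4V(4)\le e^{17\Phi}.
$$
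The network is infinite and connected, so $T_*+1\le V(T_*)$. With $B=36\Phi$, we obtain
$$
\psi(T_*)\le35\Phi,\qquad T_*V(2T_*)e^{-B}\le J^{-2}. \tag{10}
$$
By (5) we may also assume that $|h|\le\Phi$ and $200\Phi\le K$.

There are three kinds of period:

- *ordinary* periods, with $s_t\le K-B$;
- *shallow sales*, with $K-B<s_t\le J-B$;
- clearances, with $s_t>J-B$, as defined in Section 4.1.

By (3), a shallow sale has loss at least $K/2$, and a clearance has loss at least $J-B$.

### A.2 Windows without a clearance

**Lemma.** *Consider $T\le T_*$ consecutive periods, none of them a clearance, whose last period $t$ has $\ell_t<2\Phi$. Their total loss is at least $(1-12\Phi/J)\,\Psi(T)$.*

*Proof.* Put $\alpha=3\Phi/J$. By (3), we have $0\le s_t<2\Phi$, so period $t$ is ordinary. By (2),
$$
\varepsilon_t+J^{-2}\le2\Phi/m+J^{-2}\le\alpha. \tag{11}
$$
Let $k$ be the number of shallow sales in the window, and let $T'=\max(T-2k,0)$. We will find $T'$ ordinary periods whose total loss is at least $(1-4\alpha)\Psi(T')$.

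This suffices. The shallow sales contribute at least $kK/2$, all other losses are nonnegative, and (10) gives
$$
\Psi(T)-\Psi(T')\le2k\psi(T_*)\le kK/2.
$$
We may assume that $T'\ge1$.

*Step 1: removing the shallow sales.* Let $Z$ be a walk that starts from $0$ just before the window. It steps up by one in each ordinary period and down by one in each shallow sale, so $Z_t=T'$. For $1\le a\le T'$, let $u_a$ be the last period in which $Z$ steps from $a-1$ to $a$. These periods are ordinary, $u_1<\dots<u_{T'}=t$, and $Z_v\ge a$ for $u_a\le v\le t$.

Let $\mathcal G$ be the event that $\xi_i(v)>-B$ for all periods $v$ of the window and all agents $i$ within distance $2T_*$ of $o$. By (10), it fails with probability at most $J^{-2}$. On $\mathcal G$, rule (1) has two consequences for these agents:

- In an ordinary period, an agent refuses if at least one of his neighbours refused in the previous period.
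- In a shallow sale, an agent refuses if all his neighbours refused in the previous period.

Suppose that an agent $y$ within distance $T_*$ of $o$ refuses in period $u_a$. We claim that, on $\mathcal G$,
$$
\text{all agents of }W_y(Z_v-a)\text{ refuse in period }v,\qquad u_a\le v\le t. \tag{12}
$$
This follows by induction on $v$. For an up step, every agent of $W_y(j+1)$ has a neighbour in $W_y(j)$. For a down step, which can occur only when $j=Z_{v-1}-a\ge1$, all neighbours of an agent of $W_y(j-1)$ lie in $W_y(j)$.

*Step 2: counting the sources of refusal.* Write $\sigma_a=s_{u_a}$. Let $E_a$ be the event that $\xi_y(u_b)\ge\sigma_b$ for some $b\le a$ and some $y\in W_o(a-b)$, and let $P_a=\Pr(E_a)$.

Such an agent $y$ refuses in period $u_b$. On $E_a\cap\mathcal G$, (12) then shows that $o$ refuses in period $u_a$. Applying (12) again, any fixed agent of $W_o(T'-a)$ refuses in period $t$. Transitivity and (11) give
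$$
P_a\le\varepsilon_{u_a}+J^{-2},\qquad P_a\le\varepsilon_t+J^{-2}\le\alpha. \tag{13}
$$

Put $q_b=1/(1+e^{\sigma_b})$. Then $q_b\le P_b\le\alpha<1/2$. Hence $\sigma_b\ge0$ and
$$
q_b=(1-q_b)e^{-\sigma_b}\ge(1-\alpha)e^{-\sigma_b}.
$$

The event $E_a$ contains a union of mutually independent events, of which $w(a-b)$ have probability $q_b$ for each $b\le a$. For TP, take all the pairs $(y,b)$ in its definition. For McF, take those with $\operatorname{dist}(o,y)=a-b$, which involve distinct agents. Thus, with $\lambda_a=\sum_{b\le a}w(a-b)q_b$,
$$
1-P_a\le e^{-\lambda_a}\le(1+\lambda_a)^{-1}.
$$
It follows that
$$
P_a\ge(1-P_a)\lambda_a\ge(1-\alpha)^2\sum_{b\le a}w(a-b)e^{-\sigma_b}. \tag{14}
$$

*Step 3: summing the losses.* We have $0\le\sigma_a\le m$ and $(1-\alpha)J\le m\le2J$. By (2) and (13),
$$
\ell_{u_a}=\sigma_a+(m-\sigma_a)\varepsilon_{u_a}\ge(1-\alpha)\sigma_a+(1-\alpha)JP_a-2/J .
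$$
Insert (14), sum over $a$, and exchange the order of summation:
$$
\sum_{a=1}^{T'}\ell_{u_a}\ge(1-\alpha)^3\sum_{b=1}^{T'}\Big[\sigma_b+JU(T'-b)e^{-\sigma_b}\Big]-\frac{2T'}{J}.
$$
For $A>0$ and all real $\sigma$, we have $\sigma+Ae^{-\sigma}\ge1+\log A$. The bracket is therefore at least $\psi(T'-b)$. Since $\psi\ge1$ and $2/J\le\alpha$, the right side is at least $(1-4\alpha)\Psi(T')$. ∎

### A.3 Cutting a schedule into blocks

Let $\ell_t^\kappa=\ell_t+\kappa J$ if $t$ is a clearance, and $\ell^\kappa_t=\ell_t$ otherwise. For a clearance, $\ell^\kappa_t\ge(1+\kappa)J-B\ge2\Phi$. In particular $\ell^\kappa_t\ge0$ in every period. Note also that $\Phi/2\le\Phi_\kappa\le3\Phi/2$.

We cut $\{1,\dots,M\}$ into blocks, working backwards from $M$. Let $t$ be the last period not yet used.

If $\ell^\kappa_t\ge2\Phi$, it forms a block by itself, with loss at least $\Phi_\kappa$.

Otherwise $t$ is not a clearance and $\ell_t<2\Phi$. Take the longest window in $\{1,\dots,t\}$ that ends at $t$, contains no clearance, and has length $T\le T_*$. There are three cases.

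1. **$T=T_*$.** The window is a block. By the Lemma and the definition of $T_*$, its loss is at least $(1-12\Phi/J)\,2\Phi T_*\ge T_*\Phi_\kappa$.

2. **$T<T_*$ and the window is preceded by a clearance.** Together they form a block of length $T+1$. By the Lemma and (10), the sum of $\ell^\kappa$ over it is at least
$$
\begin{aligned}
(1+\kappa)J-B+(1-12\Phi/J)\Psi(T)
&\ge(1-12\Phi/J)\big[(1+\kappa)J+\Psi(T+1)\big]-71\Phi\\
&\ge(1-C\Phi/J)\big[(1+\kappa)J+\Psi(T+1)\big]\\
&\ge(1-C\Phi/J)(T+1)\Phi_\kappa .
\end{aligned}
$$
The second step uses the fact that the bracket is at least $J/2$.

3. **$T<T_*$ and the window begins at period 1.** We stop, and use only that its loss is nonnegative.

All but at most $T_*$ periods thus lie in blocks on which the average of $\ell^\kappa$ is at least $\Phi_\kappa-C\Phi^2/J$. This quantity is positive for $J$ large, and Proposition 3 follows. ∎

## References

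[1] J.-P. Nadal, D. Phan, M. B. Gordon, J. Vannimenus, Monopoly market with externality: an analysis with statistical physics and agent based computational economics, arXiv:cond-mat/0311096 (2003).

[2] M. B. Gordon, J.-P. Nadal, D. Phan, V. Semeshenko, Entanglement between demand and supply in markets with bandwagon goods, *J. Stat. Phys.* 151 (2013); arXiv:1209.1321.

[3] D. Phan, S. Pajot, J.-P. Nadal, The monopolist's market with discrete choices and network externality revisited: small-worlds, phase transition and avalanches in an ACE framework, conference paper (2003), as reported in [1].

[4] S. Sabhapandit, D. Dhar, P. Shukla, Hysteresis in the random field Ising model and bootstrap percolation, arXiv:cond-mat/0204618 (2002).

[5] J. Ding, P. Yang, Z. Zhuang, Dynamical random field Ising model at zero temperature, arXiv:2410.20457 (2024).

[6] J. Conlisk, E. Gerstner, J. Sobel, Cyclic pricing by a durable goods monopolist, *Quart. J. Econ.* 99 (1984).

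[7] A. Ajorlou, A. Jadbabaie, A. Kakhbod, Dynamic pricing in social networks: the word-of-mouth effect, *Management Science* 64 (2018).

[8] J. Hartline, V. Mirrokni, M. Sundararajan, Optimal marketing strategies over social networks, *Proc. WWW* (2008).

[9] R. Radner, A. Radunskaya, A. Sundararajan, Dynamic pricing of network goods with boundedly rational consumers, *PNAS* 111 (2014).

[10] A. Makhdoumi, A. Malekian, A. Ozdaglar, Strategic dynamic pricing with network effects, arXiv:1706.01131 (2017).

[11] J. W. Young, A first order approximation to the optimum checkpoint interval, *Comm. ACM* 17 (1974).
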